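# Transfer Learning under Posterior Drift: A Short Proof of the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labeled data from one population can help to classify observations from another. Cai and Wei determined the size of this gain for nonparametric classification under posterior drift, and showed that a two-sample weighted $K$-NN classifier attains it. We give a short proof of their theorem, for the same classifier and the same tuning. The upper bound follows from one inequality for the exponential moment of a nearest neighbor vote. This inequality multiplies across independent samples, so the proof needs no covering argument and no case analysis of the sample sizes. The lower bound uses step functions and Jensen's inequality. The guarantees for the adaptive classifier and for several sources are also recovered.

## 1. Introduction

Labels are often scarce in the population of interest and plentiful in a related one. Transfer learning asks how much a sample from a source distribution $P$ is worth for prediction under a target distribution $Q$. The answer depends on how the two are related. Under covariate shift they differ only in the law of the features (Kpotufe and Martinet, 2018). Under posterior drift the features have comparable laws, but the regression functions differ.

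Cai and Wei (2019) solved the posterior drift problem for binary classification. With margin parameter $\alpha$, smoothness $\beta$ and relative signal exponent $\gamma$, the minimax excess risk is of order
$$
\Big(n_P^{\frac{2\beta+d}{2\gamma\beta+d}}+n_Q\Big)^{-\frac{\beta(1+\alpha)}{2\beta+d}},
$$
and a weighted vote of nearest neighbors from both samples attains it. Later work allows smooth source regression functions (Liu, Li and Shang, 2020), different Bayes rules (Reeve, Cannings and Samworth, 2021; Fan, Gao and Klusowski, 2023; Chen and Feng, 2026) and privacy constraints (Auddy, Cai and Chakraborty, 2024). In a related model, Hanneke and Kpotufe (2019) observed that one sample may be discarded when the parameters are known. That observation does not cover a classifier that uses both.

Using both samples is what makes the original proof long. The distance to the $k$-th neighbor is controlled uniformly over the support, outside an event of probability at most $C(n/k)e^{-k/6}$. The weaker sample may contribute so few neighbors that this bound is useless. The proof therefore needs four lemmas, including three misclassification bounds and an analysis of four regimes of $(n_P,n_Q)$.

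In the present paper these are replaced by one inequality. Suppose the labels have mean at least $\frac12+a$ on a ball around $x$ that is expected to contain at least $2k$ observations. Then the centered vote $S$ of the $k$ nearest neighbors satisfies
$$
\mathbb E e^{-wS}\le 2\exp(kw^2/8-kwa),\qquad 0\le w\le 1 .
$$
Neighbors that fall outside the ball cost only the factor $2$, however small $k$ is. Multiplying this inequality over the samples bounds the probability of misclassifying $x$.

Several ingredients are borrowed. The closest earlier argument is the one-sample analysis of Chaudhuri and Dasgupta (2014), which combines a binomial count with Hoeffding's inequality at a fixed query point. There, stray neighbors contribute an additive failure probability. Balsubramani et al. (2019) analyze an adaptive rule through a ball fitted to the query point. The passage from pointwise bounds to excess risk follows Audibert and Tsybakov (2007). Our lower bound streamlines the hypercube argument of Assouad (1983), as used by Audibert and Tsybakov and by Cai and Wei, whose arrangement of balls and empty shells we keep.

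Section 2 sets up the model and Section 3 states the main result. Sections 4 and 5 treat adaptation and multiple sources. Section 6 discusses the hypotheses, and Section 7 contains all proofs.

## 2. Problem Formulation

### 2.1. Notation and definitions

Let $B(x,r)$ be the closed Euclidean ball, $\lambda$ Lebesgue measure, and $v_d=\lambda(B(0,1))$. The positive and negative parts of $z$ are $z_+$ and $z_-$. The letters $c,C$ denote positive constants that depend only on the parameters of the model and may change between occurrences.

We use two standard facts from Hoeffding (1963). A variable $Y\in[0,1]$ satisfies $\mathbb Ee^{-w(Y-\mathbb EY)}\le e^{w^2/8}$ (Hoeffding's lemma). Consequently, a sum $S$ of $j\ge1$ independent such variables satisfies $\mathbb P(\mathbb ES-S>v\sqrt j)\le e^{-2v^2}$ for $v\ge0$.

### 2.2. Posterior drift in nonparametric classification

Put $\mathcal G=\{P,Q\}$. For each $G\in\mathcal G$ we observe $n_G\ge0$ i.i.d. pairs $(X,Y)\in[0,1]^d\times\{0,1\}$ with law $G$. The samples are independent, and $n=\sum_Gn_G\ge1$. Write $G_X$ for the law of $X$, and let
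$$
\eta_G(x)=G(Y=1\mid X=x),\qquad \zeta(x)=|\eta_Q(x)-\tfrac12|,\qquad f^*(x)=\mathbb I\{\eta_Q(x)>\tfrac12\}.
$$
The excess risk of a classifier $f$ is
$$
\mathcal E_Q(f)=2\int\zeta\,\mathbb I\{f\ne f^*\}\,dQ_X .\tag{1}
$$

Fix $\alpha\ge0$, $0<\beta\le1$ and $\gamma>0$ with $\alpha\beta\le d$, and positive constants $C_\alpha,C_\beta,C_\gamma,\mu_\pm,c_\mu,r_\mu$. The parameter space $\Pi$ consists of the pairs $(P,Q)$ with the following four properties.

**Definition 1 (Strong Density).** The laws $G_X$ have a common support $\Omega$, on which they have densities with values in $(\mu_-,\mu_+)$. Moreover $\lambda(\Omega\cap B(x,r))\ge c_\mu\lambda(B(x,r))$ for $x\in\Omega$ and $0<r\le r_\mu$.

**Definition 2 (Relative Signal Exponent).** Let $(\gamma_P,C_P)=(\gamma,C_\gamma)$ and $(\gamma_Q,C_Q)=(1,1)$. For each $G$, on $\Omega$,
$$
(\eta_G-\tfrac12)(\eta_Q-\tfrac12)\ge0,\qquad|\eta_G-\tfrac12|\ge C_G\,\zeta^{\gamma_G}.
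$$

**Definition 3 (Smoothness).** $|\eta_Q(x)-\eta_Q(y)|\le C_\beta\|x-y\|^\beta$ for $x,y\in\Omega$.

**Definition 4 (Margin).** $Q_X(0<\zeta<t)\le C_\alpha t^\alpha$ for $t>0$.

**Remark 1.** Definition 2 is automatic for $G=Q$. Definition 3 is equivalent to the existence of a Hölder extension to $\mathbb R^d$ with the same constant. Definition 4 is the form that Cai and Wei verify in their lower bound. Their displayed definition also counts the set $\{\zeta=0\}$. Our upper bounds apply to that smaller class as they stand, and Section 7.4 extends the lower bound to it.

## 3. Minimax Rate of Convergence

Define
$$
\tau_G=\frac{2\beta+d}{2\gamma_G\beta+d},\qquad
\delta=\Big(\sum_Gn_G^{\tau_G}\Big)^{-\frac{\beta}{2\beta+d}}\le1 .
$$
The rate in the introduction is $\delta^{1+\alpha}$. The classifier of Cai and Wei is computed at $x$ in two steps.

*Step 1.* Order each sample by distance from $x$, breaking ties by index, and form the votes
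$$
S_G(k)=\sum_{i=1}^k\big(Y^G_{(i)}(x)-\tfrac12\big).
$$

*Step 2.* With $w_G=\delta^{\gamma_G}$ and $k_G=\lfloor n_G\delta^{d/\beta}\rfloor$, set
$$
\hat f_{NN}(x)=\mathbb I\Big\{\sum_Gw_GS_G(k_G)>0\Big\}.
$$

**Theorem 3.1 (Upper Bound).** For all sample sizes,
$$
\sup_\Pi\mathbb E\,\mathcal E_Q(\hat f_{NN})\le C\delta^{1+\alpha}.
$$

A lower bound needs compatible constants, since $\Pi$ is empty if, for example, $\mu_+\le1$. We make this tacit requirement explicit.

**(N)** For some $c_0>c_\mu$, Definition 1 with $c_0$ in place of $c_\mu$ is satisfied by a distribution on $[0,1]^d$ whose support has an interior point.

For instance, the uniform distribution on the cube gives (N) when $\mu_-<1<\mu_+$, $c_\mu<2^{-d}$ and $r_\mu\le\frac12$.

**Theorem 3.2 (Lower Bound).** Assume (N). If $\alpha\beta=d$, assume also that $C_\alpha\ge C_0$, a constant determined by the other parameters. Then for all sample sizes,
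$$
\inf_{\hat f}\sup_\Pi\mathbb E\,\mathcal E_Q(\hat f)\ge c\,\delta^{1+\alpha}.
$$

Both proofs use the formula for $\delta$ through a single fact. The numbers $u_G=n_G\delta^{2\gamma_G+d/\beta}$ satisfy $\sum_Gu_G^{\tau_G}=1$. Hence
$$
c_*\le\max_Gu_G\le1,\qquad\text{where } c_*=\min_G|\mathcal G|^{-1/\tau_G}.\tag{2}
$$
Here $u_G$ is the order of the squared signal-to-noise ratio of sample $G$ in a ball of radius $\delta^{1/\beta}$ on which the signal is $\delta^{\gamma_G}$.

## 4. Data-driven Adaptive Classifier

Cai and Wei also proposed a Lepski-type rule that uses none of $\alpha,\beta,\gamma$. Suppose that $j_G$ of the $k$ nearest neighbors of $x$ in the pooled data come from sample $G$. Put
$$
Z_{G,k}=S_G(j_G)/\sqrt{j_G},\qquad r_k^\pm=\sum_G(Z_{G,k})_\pm^2,\qquad T=(d+3)\log n,
$$
with $Z_{G,k}=0$ if $j_G=0$. Select the first $k$ for which $\max(r_k^+,r_k^-)>T$. If there is none, select a $k$ that maximizes this quantity. Output $\hat f_a(x)=\mathbb I\{r_k^+\ge r_k^-\}$. For two samples this is their Algorithm 1, because $r_k^+\ge r_k^-$ exactly when $Z_{P,k}+Z_{Q,k}\ge0$.

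**Theorem 4.1.** Let $n\ge2$, and define $\delta_a$ like $\delta$, with each $n_G$ replaced by $n_G/\log n$. Then
$$
\sup_\Pi\mathbb E\,\mathcal E_Q(\hat f_a)\le C\delta_a^{1+\alpha}.
$$

## 5. Multiple Source Distributions

The definitions above also make sense for $\mathcal G=\{P_1,\dots,P_\ell,Q\}$, where each source has its own pair $(\gamma_G,C_G)$.

**Theorem 5.1.** Theorems 3.1, 3.2 and 4.1 hold for any fixed number $\ell$ of sources.

These are Theorems 7.1–7.3 of Cai and Wei (2019), stated there without proof. Section 7 is written for a general finite $\mathcal G$, so it proves them as well.

## 6. Discussion

The expected excess risk is an integral of pointwise error probabilities. Neither upper bound therefore needs an event that holds for all $x$ at once. This removes the covering of the support from both proofs, and the count of subsets cut out by balls from the adaptive one. In Theorem 3.1, working with exponential moments also removes the distinction between samples with many neighbors and samples with few.

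The upper bounds hold for all values of the constants. For the lower bound, Section 7.4 shows that the interior point in (N) is superfluous. Thus (N) excludes only empty classes and the largest feasible value of $c_\mu$. It also shows that the lower bound is false when $\alpha\beta=d$ and $C_\alpha$ is small. We do not determine the best threshold $C_0$. For comparison, the original construction is written for $\alpha\beta<d$ and tacitly requires $c_\mu\le2^{-d}$. The regularity of its support is asserted there without proof; Lemma 7.2 supplies that step here.

## 7. Proofs

### 7.1. Proof of Theorem 3.1

One lemma is needed.

**Lemma 7.1 (Vote Bound).** Let $B$ be a ball centered at $x$, and let $p=G_X(B)$. Suppose that $\eta_G\ge\frac12+a$ on $B\cap\Omega$, where $0\le a\le\frac12$. Then for integers $0\le k\le n_Gp/2$ and for $0\le w\le1$,
$$
\mathbb Ee^{-wS_G(k)}\le2\exp(kw^2/8-kwa).
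$$

*Proof.* The number $M$ of sample points in $B$ is binomial, so
$$
\mathbb Ee^{-M}=\big(1-(1-e^{-1})p\big)^{n_G}\le e^{-n_Gp/2}.\tag{3}
$$
Exactly $(k-M)_+$ of the $k$ nearest neighbors lie outside $B$. Given the covariates, $S_G(k)$ therefore has independent terms and mean at least $ka-(k-M)_+$. By Hoeffding's lemma and $w\le1$,
$$
\mathbb Ee^{-wS_G(k)}\le\exp(kw^2/8-kwa)\;\mathbb Ee^{(k-M)_+}.
$$
The last factor is at most $1+e^k\,\mathbb Ee^{-M}\le2$. ∎

Fix $x\in\Omega$ with $\zeta=\zeta(x)>0$. We treat the case $\eta_Q(x)>\frac12$; the other follows by exchanging the labels. Let
$$
B=B(x,\rho\,\zeta^{1/\beta}),\qquad\rho=\min\{r_\mu,(2C_\beta)^{-1/\beta}\}.
$$
On $B\cap\Omega$ we have $|\eta_Q-\eta_Q(x)|\le\zeta/2$. Definitions 2 and 1 then give, for every $G$,
$$
\eta_G-\tfrac12\ge a_G:=C_G(\zeta/2)^{\gamma_G}\ \text{ on }B\cap\Omega,
\qquad p_G:=G_X(B)\ge c\,\zeta^{d/\beta}.\tag{4}
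$$

Put $t=\zeta/\delta$, and suppose that $t$ exceeds a large constant. Then $p_G\ge2\delta^{d/\beta}$, so $k_G\le n_Gp_G/2$. Also $\delta\le1/t$, so $w_G^2\le c_*/2$. Since $u_G-w_G^2\le k_Gw_G^2\le u_G$, it follows from (2) that
$$
c_*/2\le\max_Gk_Gw_G^2\le1 .
$$
Now use Markov's inequality, the independence of the samples, and Lemma 7.1 with $a_G\ge c\,w_Gt^{\gamma_G}$. Writing $\gamma_0=\min_G\gamma_G$, we get
$$
\mathbb P\big(\hat f_{NN}(x)\ne f^*(x)\big)
\le\prod_G\mathbb Ee^{-w_GS_G(k_G)}
\le\prod_G2\exp\Big(k_Gw_G^2\big(\tfrac18-c\,t^{\gamma_G}\big)\Big)
\le Ce^{-ct^{\gamma_0}}.
$$
After enlarging $C$, the final bound holds for every $t>0$.

Finally, $te^{-ct^{\gamma_0}}\le C\int_t^\infty(1+v)^{-\alpha-2}\,dv$. By (1), Fubini's theorem and the margin condition,
$$
\mathbb E\,\mathcal E_Q(\hat f_{NN})
\le C\delta\int_0^\infty\frac{Q_X(0<\zeta<v\delta)}{(1+v)^{\alpha+2}}\,dv
\le C\delta^{1+\alpha}.\qquad∎
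$$

### 7.2. Proof of Theorem 3.2

We use a support with isolated pieces, on which step functions are Hölder continuous. It is provided by the following lemma, proved after the theorem.

**Lemma 7.2 (Isolated Balls).** Under (N) there are $\varepsilon,b\in(0,\frac12]$, depending only on $d,\mu_\pm,c_\mu,r_\mu$, with the following property. Let $m\ge1$ be an integer and let $h>0$ satisfy $mh^d\le b$. Then there is a set $\Omega\subset[0,1]^d$ whose uniform distribution satisfies Definition 1, and which contains $m$ disjoint balls $A_1,\dots,A_m$ of radius $h$, each at distance at least $\varepsilon^2h$ from the rest of $\Omega$.

**Construction.** Choose $c_1>0$ with $2c_1\le C_\beta\varepsilon^{2\beta}$ and $C_Gc_1^{\gamma_G}\le\frac14$ for all $G$. Set $C_0=\mu_+v_dc_1^{-\alpha}$ and $h=\kappa\delta^{1/\beta}$. Take
$$
m=\big\lfloor\min(b,C_\alpha/C_0)\,h^{\alpha\beta-d}\big\rfloor\ \text{ if }\alpha\beta<d,
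\qquad m=1\ \text{ if }\alpha\beta=d .
$$
If the constant $\kappa\le1$ is small enough, then in both cases
$$
c\,h^{\alpha\beta}\le mh^d\le\min\{b,\ (C_\alpha/C_0)h^{\alpha\beta}\}.\tag{5}
$$

Let every $G_X$ be uniform on the set $\Omega$ of Lemma 7.2. The balls $A_j$ have a common mass $\omega\in[v_dh^d,\mu_+v_dh^d]$. For $\sigma\in\{-1,1\}^m$ define
$$
\eta_{G,\sigma}=\tfrac12+s_G\sum_{j=1}^m\sigma_j\mathbb I_{A_j},\qquad s_G=C_G(c_1h^\beta)^{\gamma_G}\le\tfrac14 .
$$
Definitions 1 and 2 hold by construction. Definition 3 holds because $2s_Q\le C_\beta(\varepsilon^2h)^\beta$. Definition 4 holds because the only nonzero value of $\zeta$ is $s_Q$, and it has probability $m\omega\le C_\alpha s_Q^\alpha$ by (5).

**Testing.** Let $L_\sigma$ be the joint density of all the data, and let $\sigma'$ be $\sigma$ with its $j$-th sign reversed. By independence and (2),
$$
\int\frac{L_\sigma^2}{L_{\sigma'}}
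=\prod_G\Big(1+\frac{4\omega s_G^2}{\frac14-s_G^2}\Big)^{n_G}
\le\exp\Big(C\sum_Gu_G\Big)\le C_1 .
$$
A point $x\in A_j$ has opposite Bayes labels under $\sigma$ and $\sigma'$. For any $\hat f$, the two probabilities of misclassifying $x$ thus sum to at least
$$
\int\min(L_\sigma,L_{\sigma'})\ge\int\frac{L_\sigma}{1+L_\sigma/L_{\sigma'}}\ge\frac1{1+C_1},
$$
where the last step is Jensen's inequality. Averaging (1) over $\sigma$ and using (5) gives
$$
2^{-m}\sum_\sigma\mathbb E_\sigma\mathcal E_{Q_\sigma}(\hat f)\ge\frac{s_Q\,m\omega}{1+C_1}\ge c\,h^{\beta(1+\alpha)}\ge c\,\delta^{1+\alpha}.\qquad∎
$$

*Proof of Lemma 7.2.* Let $\Omega_0$ be the support in (N). Averaging the density shows that $\mu_-<1/\lambda(\Omega_0)<\mu_+$. Considering a point of $\Omega_0$ with largest first coordinate shows that $c_\mu<c_0\le\frac12$. For small $b$, the set $\Omega_0$ contains a cube of side $Cm^{1/d}h$ holding $m$ disjoint balls $B(x_j,3h)$. Put $A_j=B(x_j,h)$, and obtain $\Omega$ from $\Omega_0$ by deleting the shells
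$$
\{y:\ h<\|y-x_j\|<(1+\varepsilon^2)h\}.
$$

The shells are nearly flat at scale $\varepsilon h$. Indeed, suppose that $B(x,r)$ meets the $j$-th shell and $r\le\varepsilon h$. Then $B(x,r)\subset B(x_j,3h)$ and $\|x-x_j\|\ge h/2$. With $\xi$ the unit vector along $x-x_j$, every $y\in B(x,r)$ satisfies
$$
0\le\|y-x_j\|-\|x-x_j\|-\xi\cdot(y-x)\le\frac{r^2}{2\|x-x_j\|}\le\varepsilon r.\tag{6}
$$

For $r=\varepsilon h$, (6) places the deleted part of $B(x,r)$ in a slab of width $2\varepsilon r$. So at most a fraction $C\varepsilon$ of such a ball is deleted. A ball of radius $r\ge\varepsilon h$ is covered by $C(r/\varepsilon h)^d$ such balls, so it too loses at most a fraction $C\varepsilon$. In particular $\lambda(\Omega_0\setminus\Omega)\le C\varepsilon$. For small $\varepsilon$, this gives the density bounds, and the volume condition for $r\ge\varepsilon h$.

Now let $x\in\Omega$ and $r<\varepsilon h$. If $B(x,r)$ meets no shell, nothing has changed. Otherwise (6) shows that $\Omega$ contains the part of $B(x,r)$ where $\xi\cdot(y-x)\le-\varepsilon r$ if $x\in A_j$, and the part where $\xi\cdot(y-x)\ge0$ if $x\notin A_j$. Either part is a fraction at least $\frac12-C\varepsilon\ge c_\mu$ of the ball. ∎

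This completes the proof of the minimax rate.

### 7.3. Proof of Theorem 4.1

As in (2), some $H\in\mathcal G$ satisfies
$$
n_H\delta_a^{2\gamma_H+d/\beta}\ge c_*\log n.\tag{7}
$$
Fix $x\in\Omega$ with $\zeta(x)\ge t_1\delta_a$ and, by symmetry, $\eta_Q(x)>\frac12$. Take $B,a_G,p_G$ from (4). By (7), a large enough constant $t_1$ ensures that $n_Hp_Ha_H^2\ge16T$. Let $M_G$ be the number of points of sample $G$ in $B$. By (3) and Markov's inequality,
$$
\mathbb P(M_H\le n_Hp_H/4)\le e^{-n_Hp_H/4}\le e^{-T}.
$$

Let $\mathbf X$ denote all the covariates, and put $W_{G,k}=(\mathbb E[Z_{G,k}\mid\mathbf X]-Z_{G,k})_+$. Given $\mathbf X$, these variables are independent across $G$ and have tails at most $e^{-2v^2}$. Hence $\mathbb E[\exp(W_{G,k}^2)\mid\mathbf X]\le2$, and
$$
\mathbb P\Big(\sum_GW_{G,k}^2>T\Big)\le2^{|\mathcal G|}e^{-T}.
$$
So, outside an event of probability at most $Cne^{-T}\le Cn^{-2}$, we have $M_Ha_H^2>4T$ and $\sum_GW_{G,k}^2\le T$ for every $k\le n$.

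Assume these inequalities, and let $M=\sum_GM_G$. For $k\le M$ all $k$ neighbors lie in $B$, so $Z_{G,k}\ge-W_{G,k}$ and $r_k^-\le T$. Moreover,
$$
Z_{H,M}\ge a_H\sqrt{M_H}-\sqrt T>\sqrt T .
$$
The rule therefore stops at some $k\le M$ with $r_k^+>T\ge r_k^-$, and its output is correct.

By (1) and the margin condition,
$$
\mathbb E\,\mathcal E_Q(\hat f_a)\le2C_\alpha(t_1\delta_a)^{1+\alpha}+Cn^{-2}.
$$
This suffices if $\delta_a\ge1$. Otherwise (7) gives $n^{-2}\le C\delta_a^{2d/\beta}\le C\delta_a^{1+\alpha}$, because $1+\alpha\le2d/\beta$. ∎

### 7.4. Remarks on the hypotheses of Theorem 3.2

The proofs above do not use these remarks.

**The interior point in (N) can be dropped.** Let $\Omega_0$ be any support admissible with $c_0>c_\mu$, and fix $c'\in(c_\mu,c_0)$. Add to $\Omega_0$ a ball $B(z,s)\subset[0,1]^d$ centered at a Lebesgue density point $z\in\Omega_0$. Only points $x\in B(z,s)$ need checking. Fix a large $R$.

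- For $Rs\le r\le r_\mu$, the inclusion $B(x,r)\supset B(z,r-s)$ gives a volume fraction at least $c_0(1-1/R)^d\ge c'$.
- For $r\le s/R$, the added ball alone gives at least $\frac12-C/R\ge c'$.
- For $s/R<r<Rs$, the fraction tends uniformly to $1$ as $s\to0$.

The added volume tends to zero. For small $s$, the uniform distribution on the enlarged set therefore satisfies (N) with $c'$.

**A condition on $C_\alpha$ is necessary when $\alpha\beta=d$.** Suppose that $\zeta(x)>0$ for some $x\in\Omega$. On the set $B\cap\Omega$ in (4) we have $0<\zeta<2\zeta(x)$. Hence $c\,\zeta(x)^{d/\beta}\le C_\alpha2^\alpha\zeta(x)^\alpha$, with $c$ independent of $C_\alpha$. If $C_\alpha<2^{-\alpha}c$, it follows that $\zeta\equiv0$ on $\Omega$, and every classifier has excess risk zero.

**Counting the set $\{\zeta=0\}$.** Replace Definition 4 by $Q_X(\zeta<t)\le C_\alpha t^\alpha$. The class is then empty if $C_\alpha<2^\alpha$, but Theorem 3.2 still holds for all sufficiently large $C_\alpha$.

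To see this, let $D(x)$ be the distance from $x$ to $\bigcup_jA_j$, and add $C_G(c_1D^\beta)^{\gamma_G}$ to $\eta_{G,\sigma}$. After decreasing $c_1$, these functions take values in $[\frac14,\frac34]$ and satisfy Definitions 2 and 3. The added term vanishes on the $A_j$ and does not involve $\sigma$, so the testing argument is unchanged.

Now $\zeta\ge c\,h^\beta$ on $\Omega$. For $c\,h^\beta<t\le1$, the set $\{\zeta<t\}$ lies within distance $(t/c_1)^{1/\beta}$ of the cube containing the $A_j$. Since $mh^d\le h^{\alpha\beta}$, its mass is at most
$$
C(mh^d+t^{d/\beta})\le Ct^\alpha,
$$
with $C$ independent of $C_\alpha$. The case $t>1$ is trivial once $C_\alpha\ge1$.
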